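\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\JD}{\mathrm{JD}}
\newcommand{\SF}{\mathrm{SF}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\Up}{\mathsf{U}}
\newcommand{\Dn}{\mathsf{D}}
\newcommand{\Dis}{\underline{\textit{Discussion}}:~}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{Policy Gradient using Chained Weak Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weak-derivative policy gradient compares two phantom trajectories that branch at one action. It was proposed as a low-variance replacement for the score function, but either estimator can be far worse than the other. We show that phantom pairs can be joined end to end, so that their return differences telescope and two rollouts evaluate a whole chain. This gives four results, the first three for a scalar parameter. (i)~On every Markov decision process, with unknown dynamics, a two-rollout chain estimator is a conditional expectation of the Jordan-decomposition estimator, and so never has larger variance. (ii)~A variant has second moment at most the harmonic mean of those of the Jordan estimator and of REINFORCE with its optimal baseline, up to a correction of order $1/k$ with $k$ expected rollouts. The resulting factor two over the better estimator is sharp. (iii)~If the score does not depend on the state, two rollouts divide the Jordan second moment by order $\sqrt H$, where $H$ is the mean horizon, until it reaches that of the estimator with a phantom at every step. This holds for every reward, can beat both classical estimators by order $\sqrt H$, and is optimal among estimators that weight a difference of two returns. (iv)~For vector parameters, two rollouts come within a factor eight of both the Jordan estimator and the score-function bound, in every dimension.
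\end{abstract}

\section{Introduction}

Policy gradient methods improve a parametrized policy for a Markov decision process (MDP) by stochastic gradient ascent. Their iteration bounds are proportional to the second moment of the gradient estimate. The standard estimate, REINFORCE~\cite{Wil92}, multiplies the return by the score of the trajectory. The score has one term per step, so its noise grows with the horizon.

The classical alternative is the weak derivative~\cite{Pfl96}. It writes the derivative of the policy as a scaled difference of two distributions, draws one action from each, and compares the returns of the resulting \emph{phantom} trajectories. Bhatt, Koppel and Krishnamurthy~\cite{BKK} built an algorithm, PG-JD, on the Jordan decomposition and argued that it reduces variance for Gaussian policies. Their argument compares two upper bounds, which does not order the estimators. Indeed, Example~\ref{ex:parity} below has a Gaussian policy for which PG-JD is worse than REINFORCE by a factor of order $H=1/(1-\gamma)$. The question behind~\cite{BKK} therefore remains. Is there a weak-derivative estimator that competes with the score function on every problem, and how much can it gain?

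Existing comparisons concern particular models. Coupled weak derivatives win for a class of one-dimensional Gaussian problems~\cite{HVV08}, and favorable horizon scaling has been reported for diffusions~\cite{KS25}. The survey~\cite{MRFM20} finds no general ranking. Estimators can be mixed using estimated variances~\cite{PRPD18,OPYM26}, but rare events make these estimates unreliable~\cite{SSZT22}. Moreover, a weighted average of two independent estimators has at least half the variance of the better one.

Our starting point is that the positive trajectory of one phantom pair can serve as the negative trajectory of the next. The intermediate returns then cancel. If the pairs are joined in order of time, the intermediate trajectories need not be simulated at all. The main results are:
\begin{enumerate}
\item A policy gradient theorem for chains of phantoms (Theorem~\ref{thm:chain}), and an algorithm that samples a chain in two rollouts of an unknown MDP.
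\item A comparison that holds on each individual MDP (Theorem~\ref{thm:main}). One version of the algorithm dominates PG-JD in convex order. Another is within a factor two of both PG-JD and an explicit relaxation of optimally baselined REINFORCE.
\item For state-independent scores, a gain of order $\sqrt H$ (Theorem~\ref{thm:sqrt}). Matching lower bounds hold for this gain and for the factor two (Theorem~\ref{thm:lower}).
\item A two-rollout estimator for vector parameters whose guarantee does not depend on the dimension (Theorem~\ref{thm:vector}).
\end{enumerate}
None of these needs continuity or ergodicity of the dynamics.

The closest antecedent is the work of Ron et al.~\cite{RRSSW12}. They approximate the total influence of a monotone Boolean function by querying the two ends of a long monotone path, and save a square-root factor. Our estimators are exactly unbiased and need no monotonicity, and Theorem~\ref{thm:main} allows feedback through unknown dynamics. We also use several known tools: path decomposition of flows~\cite{FF62}, bracket matching~\cite{GK76}, the balance heuristic~\cite{VG95}, forward and backward martingales~\cite{LZ88}, and the noncommutative union bound~\cite{Gao15,OV22}. A different flow picture of gradient estimation, in action space, appears in~\cite{PS19}.

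Sec.~\ref{sec:PF} sets up the problem. Sec.~\ref{sec:PG} introduces chains and Sec.~\ref{sec:alg} gives the algorithms. Sec.~\ref{sec:var} contains the guarantees and Sec.~\ref{sec:ex} two examples. The proofs are collected in the Appendix.

\section{Problem Formulation and Gradient Estimators}\label{sec:PF}

Consider an MDP with Borel state and action spaces, measurable dynamics, reward $|r(x,a)|\le M$ and discount $\gamma$. Let $\mu_\theta(\cdot|x)$ be the policy. Draw a horizon $n\ge1$ independently, with $\Pr(n)=(1-\gamma)\gamma^{n-1}$ and mean $H$. The value is
\[
J(\theta)=\E R,\qquad R=\sum_{t<n}r(x_t,a_t).
\]
The theorems also hold for the fixed horizon $n\equiv H$. Fix $\theta$, and write $y^\pm=\max(\pm y,0)$ for real $y$. We assume throughout:
\begin{enumerate}
\item[(A1)] As in~\cite{BKK}, $\nabla\mu_\theta(\cdot|x)=g(x)\{\mu^\oplus(\cdot|x)-\mu^\ominus(\cdot|x)\}$. Here $g$ is bounded. Where $g\neq0$, the probability measures $\mu^\oplus,\mu^\ominus$ are mutually singular and absolutely continuous with respect to $\mu_\theta$.
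\end{enumerate}
Let $g_t=g(x_t)$, and let $\ell_t$ be the density of $\mu^\oplus-\mu^\ominus$ with respect to $\mu_\theta$ at $(x_t,a_t)$. The score of step $t$ is $s_t=g_t\ell_t$. Put $S_t=\sum_{k<t}s_k$.
\begin{enumerate}
\item[(A2)] The policy gradient identity $\nabla J=\E[RS_n]$ holds.
\end{enumerate}
Where stated, we also bound the Fisher information:
\begin{enumerate}
\item[(A3)] $\E[\,|s_t|^2\mid x_t]\le I$.
\end{enumerate}
Except in Sec.~\ref{sec:fused}, Theorem~\ref{thm:vector} and Corollary~\ref{cor}, $\theta$ is scalar and $g\ge0$. Then (A1) is simply the Jordan decomposition. A vector gradient can be treated one coordinate at a time.

\subsection{Seeds and Phantom Pairs}

We describe the simulator by its random inputs. A variable $\omega$ contains $n$ and any noise shared by all the trajectories being compared. The \emph{seeds} $u=(u_0,\dots,u_{n-1})$ are independent with law $\lambda$ on a standard Borel space. The state $x_t$ is determined by $\omega$ and $u_0,\dots,u_{t-1}$. Given these, $u_t$ produces an action with law $\mu_\theta(\cdot|x_t)$. Let $P$ be the law of $(\omega,u)$. We suppress $\omega$ and call $u$ a trajectory. A \emph{rollout} is one pass of the simulator over at most $n$ steps.

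Given the past, seeds with laws $\ell_t^+\lambda$ and $\ell_t^-\lambda$ produce actions with laws $\mu^\oplus$ and $\mu^\ominus$. Let $\Gamma_t$ be any coupling of these two seed laws. We assume that, once step $t$ is reached, $\Gamma_t$ and its conditional laws can be sampled without calling the simulator.

A \emph{link} $e=(t,u^\ominus,u^\oplus)$ is a pair of trajectories whose seeds differ only at time $t$. Write $\Delta_eR=R(u^\oplus)-R(u^\ominus)$. The Jordan estimator draws $(n,t)$, $0\le t<n$, with probability $\Pr(n)/H$. It draws the two seeds at time $t$ from $\Gamma_t$ and the others from $\lambda$, and returns
\begin{equation}\label{eq:JD}
G_\JD=Hg_t\,\Delta_eR .
\end{equation}
In the discounted case $t$ and $n-1-t$ are independent geometric variables. Thus $x_t$ has the discounted occupancy law and the phantoms have geometric length, as in the analysis of~\cite{BKK}. Our two benchmarks are
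\[
V_\JD=\E|G_\JD|^2,\qquad V_\SF=\inf_b\E\big[|S_n|^2(R-b)^2\big],
\]
where the baseline $b$ may be any function of $\omega$.

\begin{example}\label{ex:gauss}
For the Gaussian policy $a_t=\theta\phi(x_t)+\sigma u_t$ with standard normal seeds, $s_t=\phi(x_t)u_t/\sigma$ and $g=|\phi|/(\sigma\sqrt{2\pi})$. The two seed laws are Rayleigh laws on opposite half-lines. They can be coupled by $u_t\mapsto-u_t$. Placing the transition noise in $\omega$ gives common random numbers.

The independent phantoms of~\cite{BKK} are also covered. Let each seed be an infinite sequence of uniform variables. Drive the action and the transition at step $k$ by $\sum_{t\le k}u_{t,2k}$ and $\sum_{t\le k}u_{t,2k+1}$ modulo one, and let $\Gamma_t$ be the product coupling. Replacing a seed then amounts to restarting from the stored state with a new action and fresh randomness.
\end{example}

\section{Policy Gradient Theorem via Chains of Phantoms}\label{sec:PG}

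If $s_t(u)<0$, to \emph{raise} $u$ at $t$ is to replace $u_t$ by a partner drawn from $\Gamma_t$, conditionally on $u_t$ being the negative seed. Denote this kernel by $\Up_t$. If $s_t(u)>0$, \emph{lowering} is defined symmetrically, with kernel $\Dn_t$. Define a finite measure on links by
\begin{align}
F(de)&=P(du^\ominus)\,s_t^-(u^\ominus)\,\Up_t(u^\ominus,du^\oplus)\nonumber\\
&=P(du^\oplus)\,s_t^+(u^\oplus)\,\Dn_t(u^\oplus,du^\ominus),\label{eq:F}
\end{align}
with counting measure on $t<n$. The two expressions agree because both give the seeds at time $t$ the measure $g_t\Gamma_t$. By (A2),
\begin{equation}\label{eq:flow}
\nabla J=\int\Delta_eR\,F(de).
\end{equation}
On $\{g_t>0\}$, the link drawn in \eqref{eq:JD} has density $1/(Hg_t)$ with respect to $F$.

Think of $F$ as a flow between trajectories. Mass $s_t^+(u)$ enters $u$ through time $t$, and mass $s_{t'}^-(u)$ leaves through time $t'$. A \emph{matching} is a measurable family of numbers $m_u(t,t')\ge0$ with
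\[
\sum_{t'}m_u(t,t')\le s_t^+(u),\qquad \sum_tm_u(t,t')\le s_{t'}^-(u).
\]
Let $\rho_u(t)$ be the unmatched part of $|s_t(u)|$, and let $\rho(u)=\sum_t\rho_u(t)$.

A matching lets us extend a link in both directions:
\begin{itemize}
\item \emph{Forward}, from a link $(t,\cdot,u)$: raise $u$ at $t'$ with probability $m_u(t,t')/s_t^+(u)$ and repeat. Otherwise stop.
\item \emph{Backward}, from a link $(t',u,\cdot)$: lower $u$ at $t$ with probability $m_u(t,t')/s_{t'}^-(u)$ and repeat. Otherwise stop.
\end{itemize}
The result is a \emph{chain} $C$ of links $e_j=(t_j,u^{j-1},u^j)$, $j=1,\dots,N$. Write $g(e_j)$ for the value of $g_{t_j}$ on $e_j$, and set
\[
\Delta_CR=R(u^N)-R(u^0).
\]
Let $\Pi$ be the following measure on chains. The first link has measure $F(de)$ times its probability of stopping backward, and the later links come from forward extension.

We use two ways of starting a chain.
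\begin{itemize}
\item The \emph{Jordan start} draws a link as in \eqref{eq:JD} and extends it in both directions.
\item The \emph{score start} draws $u\sim P$ and then $t$ with probability $\rho_u(t)/\rho(u)$. If $s_t<0$, it raises at $t$ and extends only forward. If $s_t>0$, it lowers at $t$ and extends only backward.
\end{itemize}
A Jordan start with $g_t=0$, or a score start with $\rho(u)=0$, produces no chain. The estimate is then zero.

\begin{theorem}[Chained policy gradient]\label{thm:chain}
Suppose that both extensions stop almost surely. Then
\begin{equation}\label{eq:chain}
\nabla J=\int\Delta_CR\;\Pi(dC).
\end{equation}
The two starts produce chains whose densities with respect to $\Pi$ are
\[
q_\JD(C)=\sum_{j=1}^N\frac1{Hg(e_j)},\qquad
q_\SF(C)=\frac1{\rho(u^0)}+\frac1{\rho(u^N)} .
\]
\end{theorem}

\Dis If a chain is drawn with any density $q>0$, then $\Delta_CR/q(C)$ is unbiased, with second moment $\int(\Delta_CR)^2/q\,d\Pi$. The zero matching gives $N=1$ and recovers PG-JD. With long chains, the weight $Hg$ of PG-JD is replaced by roughly $Hg/N$. The difficulty is that changing a seed changes all later states, and hence all later scores. A general matching therefore needs one rollout per link.

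\section{Policy Search via Chained Phantoms}\label{sec:alg}

\subsection{Matching in Order of Time}

We match each upcrossing of a level by the score process $S_0,\dots,S_n$ with the next downcrossing of that level. For $t<t'$, let $m^1_u(t,t')$ be the length of
\[
\big\{y:\ \max(S_t,S_{t'+1})<y<\min_{t<k\le t'}S_k\big\},
\]
and set $m_u^1(t,t')=0$ for $t\ge t'$. Let $\alpha_u(t)$ and $\beta_u(t)$ be the parts of $s_t^+$ and $s_t^-$ left unmatched, with totals $\alpha_u$ and $\beta_u$. For $\eta\in(0,1]$, we also match some of these remainders:
\begin{equation}\label{eq:meta}
m^\eta_u(t,t')=m^1_u(t,t')+(1-\eta)\frac{\alpha_u(t)\beta_u(t')}{\max(\alpha_u,\beta_u)},
\end{equation}
with $0/0=0$. Algorithm~\ref{alg:ext} carries out the extensions for this matching, and Algorithm~\ref{alg:pg} is the resulting policy search method.

\begin{algorithm}[t]
\caption{Extension of a link}\label{alg:ext}
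\begin{algorithmic}
\STATE \textbf{Forward}, from $(t,\cdot,u)$:
\STATE \textbf{F1}. Draw $y$ uniformly between $S_t(u)$ and $S_{t+1}(u)$.
\STATE \textbf{F2}. Simulate $u$ onward. At the first $t'>t$ with $S_{t'+1}<y$, raise $u$ at $t'$ before executing the action, set $t=t'$, and go to F1.
\STATE \textbf{F3}. At the horizon, with probability $(1-\eta)\beta_u/\max(\alpha_u,\beta_u)$, draw $t$ proportionally to $\beta_u(t)$, raise $u$ at $t$, and go to F1. Otherwise stop.
\STATE \textbf{Backward}, from $(t',u,\cdot)$:
\STATE \textbf{B1}. Draw $y$ uniformly between $S_{t'+1}(u)$ and $S_{t'}(u)$.
\STATE \textbf{B2}. If $S_t<y$ for some $t<t'$, lower $u$ at the last such $t$, set $t'=t$, and go to B1.
\STATE \textbf{B3}. Simulate $u$ to the horizon. With probability $(1-\eta)\alpha_u/\max(\alpha_u,\beta_u)$, draw $t'$ proportionally to $\alpha_u(t')$, lower $u$ at $t'$, and go to B1. Otherwise stop.
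\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Policy Gradient with Chained Phantoms}\label{alg:pg}
\begin{algorithmic}
\STATE \textbf{Input}: $\theta_k$, step size $\epsilon_k$, and $p,\eta\in(0,1]$.
\STATE \textbf{Step 1}. Take the Jordan start with probability $p$ and the score start otherwise.
\STATE \textbf{Step 2}. Complete the chain $C$ by Algorithm~\ref{alg:ext}.
\STATE \textbf{Step 3}. Set $G=\Delta_CR\,/\,\{p\,q_\JD(C)+(1-p)\,q_\SF(C)\}$.
\STATE \textbf{Step 4}. Set $\theta_{k+1}=\theta_k+\epsilon_kG$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:cost}
The unmatched mass of \eqref{eq:meta} is
\begin{equation}\label{eq:rho}
\rho_\eta=(1-\eta)|S_n|+\eta\big(S_n-2\min_{t\le n}S_t\big).
\end{equation}
An iteration of Algorithm~\ref{alg:pg} uses at most $2/\eta$ rollouts in expectation. If $\eta=1$, it never uses more than two.
\end{proposition}

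\Dis The quantity $\rho_1$ is Pitman's transform~\cite{Pit75} of the score process. The algorithm needs no model, critic, baseline or variance estimate. For $\eta=1$ it simulates at most $4H$ steps on average, against $3H-1$ for \eqref{eq:JD} in the discounted case.

\subsection{Matching in Any Order}\label{sec:any}

Now suppose that
\begin{enumerate}
\item[(A4)] $s_t=s(u_t)$ and $\Gamma_t=\Gamma$ do not depend on the past, and $g>0$.
\end{enumerate}
For example, $\theta$ may be an additive offset in a Gaussian policy whose mean is an arbitrary function of the state. It may also be a parameter of the independent inputs of a simulation. The scores are then known without simulating, so links can be joined in any order. Put
\[
\tau(u)=\max\Big(\sum_ts_t^+,\sum_ts_t^-\Big),\qquad m_u(t,t')=\frac{s_t^+s_{t'}^-}{\tau(u)} .
\]
Here $\rho=|S_n|$. The forward walk raises at $t$ with probability $s_t^-/\tau$, and the backward walk lowers at $t$ with probability $s_t^+/\tau$. No seed is raised twice, so $N\le n$.

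Let $c=\E S_n^-$, which is known from the policy. Choose one of three starts with equal probability:
\begin{itemize}
\item take the score start;
\item draw $u$ from $S_n^-P/c$ and walk forward;
\item draw $u\sim P$ and walk independently in both directions, producing no chain if $\tau(u)=0$.
\end{itemize}
Simulate only the two ends of the chain, and return
\begin{equation}\label{eq:Gstar}
G_\star=\frac{3\,\Delta_CR}{q_\SF(C)+1/c+\sum_{i=0}^N1/\tau(u^i)} .
\end{equation}

\subsection{Vector Parameters}\label{sec:fused}

For $\theta\in\mathbb{R}^d$, the vectors $g_t$ point in different directions and links no longer telescope. It is still possible to make many substitutions in one rollout. Assume (A3).

We first define a \emph{base law} for step $t$, given $x_t$. Draw $u_t\sim\lambda$. If $s_t=0$, set $(u_t',w_t)=(u_t,0)$. Otherwise draw a partner $\tilde u_t$ of $u_t$ from $\Gamma_t$, and put
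\[
Z_t=\max\big\{|\ell_t(u_t)|,\ |\ell_t(\tilde u_t)|,\ I/(2|g_t|^2)\big\}.
\]
Writing $\ell_t=\ell_t(u_t)$, set
\[
(u_t',w_t)=\begin{cases}
(u_t,\ s_t)&\text{w.p. }1/2,\\
(\tilde u_t,\ \sgn(\ell_t)Z_tg_t)&\text{w.p. }|\ell_t|/(2Z_t),\\
(u_t,\ 0)&\text{otherwise.}
\end{cases}
\]
Let $v_t$ be the mean of $|w_t|^2$ under this law. We will show that $v_t\le2I$. Define
\[
W_t=\sum_{k<t}w_k,\qquad \Lambda_t=|W_t|^2+2nI-\sum_{k<t}v_k .
\]
The algorithm draws $n$ with probability $n\Pr(n)/H$. It draws each step from the base law reweighted by $\Lambda_{t+1}/\Lambda_t$, and advances the simulator with $u_t$. This draw involves only the policy at the current state and the running sums. A second rollout then uses the seeds $u'$. The output is
\begin{equation}\label{eq:GF}
G_{\mathrm{vec}}=\frac{2HI\,W_n}{\Lambda_n}\,\{R(u)-R(u')\}.
\end{equation}

\section{Variance, Optimality, \& Complexity Analysis}\label{sec:var}

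\subsection{Comparison on Every MDP}

Let $V_\eta=\inf_b\E[\rho_\eta^2(R-b)^2]$. This is $V_\SF$ with $|S_n|$ replaced by \eqref{eq:rho}.

\begin{theorem}\label{thm:main}
For every MDP, every policy satisfying (A1)--(A2), and every choice of seeds and couplings, the estimate $G$ of Algorithm~\ref{alg:pg} is unbiased. Moreover:
\begin{enumerate}
\item[(a)] If $p=1$, then $G=\E[G_\JD\mid C]$. Hence $\E\psi(G)\le\E\psi(G_\JD)$ for every convex $\psi$, and $\Var G\le\Var G_\JD$.
\item[(b)] If $0<p<1$, then
\begin{equation}\label{eq:harm}
\E G^2\le\Big(\frac p{V_\JD}+\frac{1-p}{V_\eta}\Big)^{-1}.
\end{equation}
In particular, $p=1/2$ gives $\E G^2\le2\min(V_\JD,V_\eta)$.
\item[(c)] Under (A3), $V_\eta\le54M^2IH^3$ and
\[
\sqrt{V_\eta}\le\sqrt{V_\SF}+15\,\eta M\sqrt{IH^3}.
\]
\end{enumerate}
\end{theorem}

\Dis By (a), PG-JD can always be replaced by a two-rollout estimator that is at least as accurate, however its phantoms are coupled. By (b), the same algorithm with $p=1/2$ is never much worse than either benchmark. It achieves this in each single estimate, without learning which benchmark is smaller or what the optimal baseline is. For state-dependent scores the exact benchmark $V_\SF$ is reached only as $\eta\to0$, at the cost given in Proposition~\ref{prop:cost}. Already at $\eta=1$, the worst-case order is $H^3$. This matches the known order for the score function~\cite{YGL22} and improves the order $H^5$ proved in~\cite{BKK}.

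\subsection{A Square-Root Gain}

Let $u^{(t)}$ be $u\sim P$ raised or lowered at $t$, according to the sign of $s_t$. The estimator with a phantom at every step is
\[
G_\all=\tfrac12\sum_{t<n}s_t(u)\,\{R(u)-R(u^{(t)})\}.
\]
It is unbiased by \eqref{eq:F} and \eqref{eq:flow}, and resembles the local expectation gradient of~\cite{TL15}. It takes $n+1$ rollouts. Put $V_\all=\E G_\all^2$.

\begin{theorem}\label{thm:sqrt}
Assume (A4), and let $\bar N=2Hg/\E|S_n|$. On every MDP, the two-rollout estimate \eqref{eq:Gstar} is unbiased and
\begin{equation}\label{eq:sqrt}
\E G_\star^2\le3\min\Big\{V_\all+\frac{V_\JD}{\bar N},\ V_\SF\Big\}.
\end{equation}
Under (A3), $\bar N\ge2g\sqrt{H/I}$. For the offset of a Gaussian policy, $\bar N\ge\sqrt H$.
\end{theorem}

\Dis The number $\bar N$ is the mean length of a chain under $\Pi/c$. The links have total mass of order $H$, while the mass that has to start or stop is only of order $\sqrt H$. The theorem says that the links of a chain average out their noise as $\bar N$ separate phantom pairs would, down to the level $V_\all$. For instance, suppose that $V_\JD=O(H^2)$ and $V_\all=O(|\nabla J|^2+H)$, as one expects when each action has a short-lived effect. Then $\E G_\star^2=O(|\nabla J|^2+H^{3/2})$.

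\subsection{Optimality}

A \emph{difference estimator} has the form $W\{R(u)-R(u')\}$ and is unbiased for every reward. The law of $(W,u,u')$ may depend on the policy and the dynamics, but not on the reward. The class includes all our estimators and every coupled two-phantom weak derivative, whether of Jordan type or not. The following bounds use fixed horizons.

\begin{theorem}\label{thm:lower}
(a) Suppose that, for all finite dynamics and policies, some difference estimator has second moment at most $\min(c_1V_\JD,c_2V_\SF)$ for every reward. Then $1/c_1+1/c_2\le1$.

(b) Let $n\equiv H$, and let the state record all past actions. Let $a_t=\pm1$ with probabilities $(1\pm\theta)/2$, and take $\theta=0$. For $\zeta\in\{\pm1\}^H$, let the reward at step $t$ be $\zeta_ta_t$. Averaged over uniform $\zeta$,
\[
V_\all=H,\qquad V_\JD=V_\SF=H^2,
\]
and every difference estimator has second moment at least $H^{3/2}/4$.
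\end{theorem}

\Dis The example for (a) has one step, so $V_\eta=V_\SF$. The constants $1/p$ and $1/(1-p)$ implied by \eqref{eq:harm} are therefore optimal for each $p$. In (b), Theorem~\ref{thm:sqrt} gives the averaged upper bound $3(H+H^{3/2})$, so the order of $\bar N$ cannot be improved. We claim no lower bound for estimators that combine more than two returns.

\subsection{Vector Parameters and Iteration Complexity}

\begin{theorem}\label{thm:vector}
Let $\theta\in\mathbb{R}^d$ and assume (A1)--(A3). On every MDP, and for every choice of seeds and couplings, the two-rollout estimate \eqref{eq:GF} is unbiased and
\[
\E|G_{\mathrm{vec}}|^2\le8\min\big\{V_\JD,\ HI\,\E\Var(R\mid\omega)\big\}.
\]
\end{theorem}

\Dis The first term is the actual second moment of PG-JD on the given MDP. The second is not $V_\SF$ itself. It is the product of the bound $HI$ on $\E|S_n|^2$ and the variance of the return. No unbiased estimator has a smaller guarantee in terms of these two quantities, since the product equals $|\nabla J|^2$ when $R=S_n$ in the model of Theorem~\ref{thm:lower}(b).

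The standard analysis of stochastic gradient ascent~\cite{GL13} turns these bounds into iteration counts.

\begin{corollary}\label{cor}
Suppose that $\nabla J$ is $L$-Lipschitz and that one of the above estimators has second moment at most $V$ at every $\theta$. With $K$ steps of size $\sqrt{4MH/(LVK)}$,
\[
\frac1K\sum_{k<K}\E|\nabla J(\theta_k)|^2\le\sqrt{4MHLV/K}.
\]
\end{corollary}

\section{Worked Examples}\label{sec:ex}

Both examples are discounted. They use the Gaussian policy $a_t=\theta+u_t$ at $\theta=0$, with the coupling $u_t\mapsto-u_t$. Thus $g^2=1/(2\pi)$ and $\E n^2=2H^2-H$.

\begin{example}[Lasting effects]\label{ex:parity}
Let $x_0=1$ and $x_{t+1}=r(x_t,a_t)=x_t\sgn a_t$. The rewards are independent signs. A link at $t$ reverses the last $n-t$ of them, so $(\Delta_eR)^2$ has mean $4(n-t)$. Hence
\[
V_\JD=2Hg^2\,\E[n(n+1)]=2H^3/\pi .
\]
With the independent phantoms of~\cite{BKK}, the mean is $4+2(n-t-1)$, and $V_\JD\ge H^3/\pi$.

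Given $n$, both $S_n$ and $R$ have fourth moment at most $3n^2$. So $V_\SF\le6H^2$ by the Cauchy--Schwarz inequality. Since $\nabla J=\sqrt{2/\pi}$, the variance of PG-JD exceeds that of REINFORCE by a factor of order at least $H$. Chaining removes this loss: $\E G_\star^2\le18H^2$.
\end{example}

\begin{example}[Short-lived effects]
Let the states be independent fair signs contained in $\omega$, and let $r(x,a)=x\sgn a$. Then $\nabla J=0$, so second moments are variances. By symmetry the optimal baseline is zero. Also $G_\all=\sum_tx_t|u_t|$. Therefore
\[
V_\JD=2H^2/\pi,\qquad V_\SF=2H^2-H,\qquad V_\all=H .
\]
Theorem~\ref{thm:sqrt} gives $\E G_\star^2\le3H+6H^{3/2}/\pi$. Chaining beats both estimators by order $\sqrt H$.
\end{example}

\appendices
\section{Proofs}

We repeatedly use the Cauchy--Schwarz inequality in the form
\begin{equation}\label{eq:CS}
\frac{(\sum_iy_i)^2}{\sum_iq_i}\le\sum_i\frac{y_i^2}{q_i},\qquad q_i>0 .
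\end{equation}
Since $g$ is bounded and $|R|\le nM$, all powers of $\Delta_eR$ are $F$-integrable.

\subsection{Proof of Theorem~\ref{thm:chain}}

Let $K^\to$ and $K^\leftarrow$ be the one-step extension kernels on links. Let $\pi^\to$ and $\pi^\leftarrow$ be the corresponding stopping probabilities. Consider consecutive links $e=(t,u^\ominus,u)$ and $e'=(t',u,u^\oplus)$. By \eqref{eq:F},
\begin{equation}\label{eq:dual}
F(de)K^\to(e,de')=F(de')K^\leftarrow(e',de),
\end{equation}
because both sides equal
\[
P(du)\,m_u(t,t')\,\Dn_t(u,du^\ominus)\,\Up_{t'}(u,du^\oplus).
\]
On chains with $N$ links, $\Pi$ is by definition
\[
F(de_1)\,\pi^\leftarrow(e_1)\prod_{i=1}^{N-1}K^\to(e_i,de_{i+1})\;\pi^\to(e_N).
\]
Fix $j\le N$. Applying \eqref{eq:dual} $j-1$ times rewrites this as
\begin{multline*}
F(de_j)\prod_{i=2}^{j}K^\leftarrow(e_i,de_{i-1})\,\pi^\leftarrow(e_1)\\
\times\prod_{i=j}^{N-1}K^\to(e_i,de_{i+1})\,\pi^\to(e_N).
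\end{multline*}
This is the measure obtained by taking a link from $F$ and extending it both ways, on the event that the chain has $N$ links and the initial link is in position $j$. Sum over $N$ and $j$. Since the extensions stop, every nonnegative or integrable $h$ satisfies
\begin{equation}\label{eq:mark}
\int\sum_{j=1}^Nh(C,j)\,\Pi(dC)=\int\E\,h(C_e,j_e)\,F(de).
\end{equation}
Here $C_e$ is the two-sided extension of $e$, and $j_e$ is the position of $e$ in it.

Take $h(C,j)=\Delta_{e_j}R$. The sum telescopes, and \eqref{eq:flow} gives \eqref{eq:chain}.

The Jordan start draws its link from $F(de)/(Hg(e))$. By \eqref{eq:mark}, the chain and the position $j$ of that link have joint law
\begin{equation}\label{eq:joint}
\Pi(dC)/(Hg(e_j)).
\end{equation}
Summing over $j$ gives $q_\JD$.

Under $\Pi$, the first link $e=(t,u,u^\oplus)$ has measure
\[
F(de)\pi^\leftarrow(e)=P(du)\,\rho_u(t)\,\mathbf 1\{s_t<0\}\,\Up_t(u,du^\oplus).
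\]
So the score start, restricted to $s_t<0$, has density $1/\rho(u^0)$. The representation with $j=N$ shows in the same way that its restriction to $s_t>0$ has density $1/\rho(u^N)$. This gives $q_\SF$. The same two computations show, for $h\ge0$, that
\begin{equation}\label{eq:ends}
\int\{h(u^0)+h(u^N)\}\,d\Pi=\E[\rho h].
\end{equation}
\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:cost}}

Let $\underline S=\min_{t\le n}S_t$. For a level $y\notin\{S_0,\dots,S_n\}$, upcrossings and downcrossings alternate. A downcrossing is unmatched only if it is the first crossing of $y$, and there is such a downcrossing exactly when $\underline S<y<0$. An upcrossing is unmatched only if it is the last crossing, and there is one exactly when $\underline S<y<S_n$. Thus $\beta_u=-\underline S$ and $\alpha_u=S_n-\underline S$.

The second term of \eqref{eq:meta} has row sums at most $\alpha_u(t)$ and column sums at most $\beta_u(t')$, so $m^\eta$ is a matching. That term has total mass $(1-\eta)\min(\alpha_u,\beta_u)$. The unmatched mass is therefore
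\[
(1-\eta)|\alpha_u-\beta_u|+\eta(\alpha_u+\beta_u),
\]
which is \eqref{eq:rho}.

Steps F1--F2 select $t'$ with probability $m_u^1(t,t')/s_t^+$, and reach F3 with probability $\alpha_u(t)/s_t^+$. Step F3 then supplies the second term of \eqref{eq:meta}. The backward steps are symmetric. So Algorithm~\ref{alg:ext} implements the extensions.

Call a part of an extension that ends at a visit to F3 or B3 a \emph{sweep}. In a forward sweep the times of the links increase. Raising at $t'$ leaves $x_0,\dots,x_{t'}$ unchanged, so the whole sweep is one rollout. In a backward sweep the times decrease. Steps B1--B2 use only states on a prefix that has already been simulated, and B3 is one rollout. These rollouts also reveal every $g(e_j)$, and the values of $R$ and $\rho$ at the ends of the chain.

Given the past, each sweep is the last in its direction with probability at least $\eta$. The Jordan start therefore uses at most $2/\eta$ rollouts in expectation, its prefix being part of the first forward sweep. The score start uses at most $1+1/\eta$. If $\eta=1$, each direction has at most one sweep.\hfill$\blacksquare$

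\subsection{Proof of Theorem~\ref{thm:main}}

The chain has density $q=pq_\JD+(1-p)q_\SF>0$, so $G$ is unbiased by Theorem~\ref{thm:chain}.

(a) By \eqref{eq:joint}, given $C$, the initial link is $e_j$ with probability $1/(Hg(e_j)q_\JD)$. On this event $G_\JD=Hg(e_j)\Delta_{e_j}R$. Hence
\[
\E[G_\JD\mid C]=\sum_j\Delta_{e_j}R/q_\JD=G.
\]
If no chain is produced, both estimates are zero. Now apply Jensen's inequality.

(b) Fix a baseline $b(\omega)$ and $\xi\in[0,1]$, and put $h=R-b$. Then
\[
\Delta_CR=\xi\sum_j\Delta_{e_j}R+(1-\xi)h(u^N)-(1-\xi)h(u^0).
\]
Pair these $N+2$ terms with the $N+2$ terms of $q$. By \eqref{eq:CS},
\begin{multline*}
\frac{(\Delta_CR)^2}{q}\le\frac{\xi^2}{p}\sum_jHg(e_j)(\Delta_{e_j}R)^2\\
+\frac{(1-\xi)^2}{1-p}\big\{(\rho h^2)(u^0)+(\rho h^2)(u^N)\big\}.
\end{multline*}
Integrate against $\Pi$. By \eqref{eq:mark}, the first sum has integral $\int Hg(e)(\Delta_eR)^2dF=V_\JD$. By \eqref{eq:ends}, the braces have integral $\E[\rho_\eta^2h^2]$. Taking the infimum over $b$ gives
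\[
\E G^2\le\xi^2V_\JD/p+(1-\xi)^2V_\eta/(1-p).
\]
The minimum over $\xi$ is \eqref{eq:harm}.

(c) Let $Q_t=S_t-\min_{k\le t}S_k$. Then $Q_0=0$ and $Q_{t+1}=(Q_t+s_t)^+$. Since $s_t$ has conditional mean zero,
\[
\E[Q_n^2\mid\omega]\le\E[S_n^2\mid\omega]\le nI .
\]
As $\rho_1=2Q_n-S_n$, we get $\E[\rho_1^2\mid\omega]\le9nI$. Also $\rho_\eta\le\rho_1$ and $\E n^3\le6H^3$. The choice $b=0$ gives $V_\eta\le54M^2IH^3$.

For the second bound, clipping shows that it suffices to consider $|b|\le nM$. Then $\E[\rho_1^2(R-b)^2]\le216M^2IH^3$. Now use $\rho_\eta\le|S_n|+\eta\rho_1$, the triangle inequality in $L^2$, and $\sqrt{216}<15$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:sqrt}}

\emph{The chain measure.} The matching of Sec.~\ref{sec:any} leaves outgoing mass unmatched only when $S_n<0$, and then $\rho_u(t)=S_n^-s_t^-/\tau$. Hence, under $\Pi$, the sequence $u^0,\dots,u^N$ is the forward walk started from the measure $S_n^-P$. By \eqref{eq:dual}, its reversal is the backward walk started from $S_n^+P$. In particular $\Pi$ has total mass $c=\E|S_n|/2$, and the second start has density $1/c$.

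In the third start, the backward walk stops at once with probability $S_n^-/\tau$. This event contributes density $1/\tau(u^0)$. Otherwise its first step produces a link with measure $F(de)/\tau(u^\oplus)$, which is extended both ways. By \eqref{eq:mark}, this contributes $\sum_{i\ge1}1/\tau(u^i)$. So the third start has density
\[
q_0=\sum_{i=0}^N1/\tau(u^i),
\]
and $G_\star$ is unbiased. Since $S_n^-+\sum_ts_t^+=\tau$, the same splitting into $i=0$ and $i\ge1$ gives, for $h\ge0$,
\begin{equation}\label{eq:occ}
\int\sum_{i=0}^Nh(u^i)\,d\Pi=\E[\tau h].
\end{equation}

\emph{Comparison with $V_\SF$.} Keep only $q_\SF/3$ in the sampling density. The proof of Theorem~\ref{thm:main}(b), with $\xi=0$ and $\rho=|S_n|$, gives $\E G_\star^2\le3V_\SF$.

\emph{Comparison with $V_\all$ and $V_\JD$.} Count a stop as a step that does not change $R$. The mean increase of $R$ in a forward step from $u$, and its mean decrease in a backward step, are
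\begin{align*}
d^\to(u)&=\sum_ts_t^-\,(\Up_tR-R)(u)/\tau(u),\\
d^\leftarrow(u)&=\sum_ts_t^+\,(R-\Dn_tR)(u)/\tau(u).
\end{align*}
Their average is $D(u)/\tau(u)$, where $D=\E[G_\all\mid\omega,u]$. Define
\[
X^\to=\Delta_CR-\sum_{i=0}^Nd^\to(u^i),
\]
and define $X^\leftarrow$ likewise with $d^\leftarrow$. Under $\Pi/c$, given $\omega$, the variable $X^\to$ is a sum of at most $n+1$ martingale differences for the forward walk. Each is a centered increment of $R$. Orthogonality and \eqref{eq:mark} give
\[
\int(X^\to)^2d\Pi\le\int(\Delta_eR)^2dF=\frac{V_\JD}{Hg}.
\]
The backward walk gives the same bound for $X^\leftarrow$. By convexity it also holds for $X=(X^\to+X^\leftarrow)/2$. We have
\[
\Delta_CR=X+\sum_{i=0}^N\frac{D(u^i)}{\tau(u^i)},
\]
so \eqref{eq:CS} yields
\[
\frac{(\Delta_CR)^2}{1/c+q_0}\le cX^2+\sum_{i=0}^N\frac{D(u^i)^2}{\tau(u^i)} .
\]
Integrating and using \eqref{eq:occ}, we obtain
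\[
\E G_\star^2\le3\big\{cV_\JD/(Hg)+\E D^2\big\}.
\]
Here $c/(Hg)=1/\bar N$, and $\E D^2\le V_\all$ by Jensen's inequality. This proves \eqref{eq:sqrt}.

Finally, (A3) gives $\E|S_n|\le\sqrt{HI}$. For a Gaussian offset, $\E|S_n|=2g\,\E\sqrt n\le2g\sqrt H$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}

In both parts the seeds are the actions. Write $\Delta R=R(u)-R(u')$.

(a) Take one step and actions $\{\pm1,\pm2\}$. For small $\delta>0$, let
\[
\mu_\theta(\pm1)=\tfrac{1-\delta}2\pm\delta\theta,\qquad\mu_\theta(\pm2)=\tfrac\delta2\pm\theta,
\]
and take $\theta=0$. Then $g=1+\delta$. Let $A$ be the event that $u\ne u'$ and at least one of them is in $\{\pm1\}$.

First let $R_1(\pm1)=\pm1$ and $R_1(\pm2)=0$. The gradient is $2\delta$, and $V_\SF\le4\delta^2/(1-\delta)$. We have $\Delta R_1=0$ off $A$ and $|\Delta R_1|\ge1$ on $A$. The first fact, with unbiasedness and the Cauchy--Schwarz inequality, gives $\Pr(A)\ge(1-\delta)/c_2$. The second gives
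\[
\E[W^2\mathbf 1_A]\le4c_2\delta^2/(1-\delta).
\]

Next let $R_2(\pm2)=\pm1$ and $R_2(\pm1)=0$. The gradient is $2$, and $V_\JD\le4(1+\delta)^2$ for any coupling. On $A$ we have $|\Delta R_2|\le1$. Splitting $\E[W\Delta R_2]$ over $A$ and its complement gives
\[
2\le\sqrt{\frac{4c_2\delta^2}{1-\delta}}+2(1+\delta)\sqrt{c_1\Big(1-\frac{1-\delta}{c_2}\Big)} .
\]
Letting $\delta\to0$ gives $1\le c_1(1-1/c_2)$, as claimed.

(b) Here $s_t=a_t$ and $g=1/2$. Thus $G_\all=\sum_t\zeta_t$ and $G_\JD=H\zeta_t$. The optimal baseline is zero by symmetry, and $R^2$ averages to $H$ over $\zeta$. This gives the three stated values.

Let $k$ be the Hamming distance between $u$ and $u'$. The law of $(W,u,u')$ does not depend on $\zeta$, so the averaged second moment is $4\,\E[W^2k]$. The estimator must also be unbiased for the terminal reward $\psi=\sin(S_H/\sqrt H)$. Its gradient is
\[
\E[S_H\psi]=H\sin(H^{-1/2})\cos^{H-1}(H^{-1/2})\ge\tfrac12\sqrt H .
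\]
The inequality follows from $\sqrt H\sin(H^{-1/2})\ge1-\frac1{6H}$ and $\cos^{H-1}(H^{-1/2})\ge\frac12(1+\frac1H)$. On the other hand,
\[
|\Delta\psi|\le2\min(1,k/\sqrt H)\le2k^{1/2}H^{-1/4}.
\]
Hence $\frac12\sqrt H\le2H^{-1/4}(\E[W^2k])^{1/2}$, which gives $4\,\E[W^2k]\ge H^{3/2}/4$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:vector}}

We use the following form of the union bound of~\cite{Gao15,OV22}.

\begin{lemma}\label{lem:union}
Let $K_0,\dots,K_{n-1}$ be self-adjoint operators on a real Hilbert space, with spectra in $[0,1]$. Then
\[
\langle f,f-K_{n-1}\cdots K_0f\rangle\le2\sum_t\langle f,f-K_tf\rangle .
\]
\end{lemma}

\begin{proof}
Let $f_0=f$, $f_{t+1}=K_tf_t$ and $L_t=\mathrm{Id}-K_t$. The left side is $\delta=\sum_t\langle f,L_tf_t\rangle\ge0$. Since $K_t^2\preceq K_t$,
\[
\sum_t\langle f_t,L_tf_t\rangle\le\|f\|^2-\|f_n\|^2=2\delta-\|f-f_n\|^2\le2\delta .
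\]
The Cauchy--Schwarz inequality for the forms $L_t\succeq0$ gives $\delta^2\le2\delta\sum_t\langle f,L_tf\rangle$.
\end{proof}

Fix $\omega$, and let $\E_0$ refer to the process in which every step has the base law. Let $\mathcal F_t$ contain everything drawn before step $t$.

\emph{One step.} On the event that the partner is used, $(u_t,u_t')$ has measure $(\Gamma_t+\Gamma_t^{\mathsf T})/(2Z_t)$, where $\Gamma_t^{\mathsf T}$ is $\Gamma_t$ with its coordinates exchanged. Otherwise $u_t'=u_t$. So, given $\mathcal F_t$, the pair is exchangeable with marginals $\lambda$.

Let $\psi$ be bounded, and let $\Delta\psi$ be its value at the positive seed minus its value at the negative seed. Then $g_t\int\Delta\psi\,d\Gamma_t=\int s_t\psi\,d\lambda$. The first case of the base law contributes half of this quantity to the means of both $w_t\psi(u_t)$ and $w_t\psi(u'_t)$. The second case contributes half to the former and minus half to the latter. Hence
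\begin{align}
\E_0[w_t\psi(u_t)\mid\mathcal F_t]&=\textstyle\int s_t\psi\,d\lambda,\label{eq:w1}\\
\E_0[w_t\psi(u_t')\mid\mathcal F_t]&=0.\label{eq:w2}
\end{align}
Bounding the maximum $Z_t$ by a sum, we get
\[
|g_t|^2\int Z_t\,d\Gamma_t\le\int|s_t|^2d\lambda+\frac I2\le\frac{3I}2 .
\]
Thus $v_t=\frac12\int|s_t|^2d\lambda+|g_t|^2\int Z_t\,d\Gamma_t\le2I$. Also, $1/(2Z_t)\le|g_t|^2/I$ gives
\begin{equation}\label{eq:dir}
\tfrac12\E_0[(\psi(u_t)-\psi(u_t'))^2\mid\mathcal F_t]\le\frac{|g_t|^2}I\int(\Delta\psi)^2d\Gamma_t .
\end{equation}

\emph{The mean.} By backward induction on $t$, given $\mathcal F_t$, each of $(u_t,\dots,u_{n-1})$ and $(u'_t,\dots,u'_{n-1})$ has law $\lambda^{n-t}$. Integrate out the seeds after time $t$, and apply \eqref{eq:w1} and \eqref{eq:w2}. This gives $\E_0[w_tR(u)]=\E[s_tR\mid\omega]$ and $\E_0[w_tR(u')]=0$. With $\Delta R=R(u)-R(u')$, it follows that
\begin{equation}\label{eq:mean}
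\E_0[W_n\Delta R]=\E[S_nR\mid\omega].
\end{equation}

\emph{The difference of returns.} Let $K_t$ be the operator on $L^2(\lambda^n)$ that updates coordinate $t$ by the kernel $u_t\mapsto u'_t$. This kernel depends on the earlier coordinates but not on the later ones. It is reversible and holds with probability at least $1/2$. So $K_t$ is self-adjoint with spectrum in $[0,1]$.

If the coordinates are updated in decreasing order of time, each update sees the original prefix. This is exactly the conditional law of $u'$ given $u$. Therefore
\[
\E_0[R(u')\mid u]=(K_{n-1}\cdots K_0R)(u).
\]
Both $u$ and $u'$ have law $\lambda^n$. Lemma~\ref{lem:union} and \eqref{eq:dir} give
\begin{align}
\E_0(\Delta R)^2&=2\langle R,R-K_{n-1}\cdots K_0R\rangle\nonumber\\
&\le\frac4I\sum_{t<n}\E\Big[|g_t|^2\!\int(\Delta_eR)^2d\Gamma_t\Bigm|\omega\Big].\label{eq:ES}
\end{align}
Equality of the two marginal laws also gives
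\begin{equation}\label{eq:var}
\E_0(\Delta R)^2\le4\Var(R\mid\omega).
\end{equation}

\emph{The reweighting.} By \eqref{eq:w2} with $\psi=1$, the $w_t$ are martingale differences. So $\Lambda_t$ is a martingale under $\E_0$, with $\Lambda_0=2nI$ and $\Lambda_t\ge|W_t|^2$. Given $\omega$, the algorithm samples with density $\Lambda_n/(2nI)$. Including the draw of $n$, its density is $\Lambda_n/(2HI)$ relative to the base process with the original law of $\omega$.

Where this density vanishes, $W_n=0$. Hence \eqref{eq:mean} and (A2) show that \eqref{eq:GF} is unbiased. Since $|W_n|^2\le\Lambda_n$,
\[
\E|G_{\mathrm{vec}}|^2\le2HI\;\E\big[\E_0(\Delta R)^2\big].
\]
The sum in \eqref{eq:ES} has mean $V_\JD/H$. Inserting \eqref{eq:ES} and \eqref{eq:var} gives the two bounds.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor}}

For step size $\epsilon$, smoothness and unbiasedness give
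\[
\E J(\theta_{k+1})\ge\E J(\theta_k)+\epsilon\,\E|\nabla J(\theta_k)|^2-L\epsilon^2V/2 .
\]
Sum over $k$ and use $|J|\le MH$. The average squared gradient is then at most $2MH/(\epsilon K)+L\epsilon V/2$. The stated step size gives the result.\hfill$\blacksquare$

\end{document}
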